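# EXACT CONVERGENCE RATIOS OF GAUSS-SEIDEL TECHNIQUES FOR DEGENERATE SPATIAL PRICE EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study Gauss-Seidel techniques for convex, twice continuously differentiable problems on the nonnegative orthant, with positive definite diagonal Hessian blocks. Assuming neither uniqueness nor strict complementarity, we give a necessary and sufficient condition for locally uniform linear convergence and determine the exact ratio. For spatial price equilibrium problems with rational affine data, with constant functions and any order of the O-D pairs allowed, the ratios of the O-D pair technique are exactly the upper semicomputable numbers in $[0,1)$. Some of them therefore cannot be computed, whereas under strict complementarity all are algebraic. For general strictly convex rational quadratic programs on the orthant, two blocks always give an algebraic ratio, and three blocks give every sufficiently small nonnegative upper semicomputable number.

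## RÉSUMÉ

Nous déterminons le rapport exact de convergence linéaire locale des méthodes de Gauss-Seidel sur l'orthant positif, pour une fonction convexe de classe $C^2$ à blocs hessiens diagonaux définis positifs, sans supposer l'unicité ni la complémentarité stricte. Pour les problèmes d'équilibre spatial à données affines rationnelles (fonctions constantes et ordre quelconque des paires admis), les rapports de la décomposition par paires O-D sont exactement les nombres de $[0,1)$ semi-calculables supérieurement.

## 1. INTRODUCTION

Crouzeix and Ferland [6] analysed the local behavior of the Gauss-Seidel techniques proposed in [7] for spatial price equilibria. They assumed a convex $C^3$ objective, a unique solution and strict complementarity. They showed that the iteration then reduces, to first order, to the classical Gauss-Seidel method for the reduced Hessian, and so converges linearly when that matrix is positive definite. Here we find the convergence ratio without uniqueness or strict complementarity, and we determine which numbers occur as ratios.

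The model has supply nodes $i$, $1\le i\le m$, and demand nodes $j$, $1\le j\le \ell$. A flow $t_{ij}\ge0$ on each origin-destination (O-D) pair gives supplies $d_i=\sum_j t_{ij}$ and demands $b_j=\sum_i t_{ij}$. The supply prices $S_i$ and transportation costs $c_{ij}$ are continuous and nondecreasing, and the demand prices $I_j$ are continuous and nonincreasing. An equilibrium satisfies

$$\mu_{ij}:=S_i(d_i)+c_{ij}(t_{ij})-I_j(b_j)\ge0,\qquad t_{ij}\mu_{ij}=0\qquad\text{for all } i,j. \tag{1.1}$$

Thus the equilibria are the solutions of

$$\operatorname*{Min}_{x\ge0}\ f(x), \tag{1.2}$$

where $x\in\mathbb R^n$ lists the flows in some order and

$$f=\sum_i\int_0^{d_i}S_i+\sum_{i,j}\int_0^{t_{ij}}c_{ij}-\sum_j\int_0^{b_j}I_j .$$

Strict complementarity fails when an unused pair exactly breaks even. As in [6], we work with the general problem (1.2) and interpret the assumptions for (1.1).

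Bilenne [2] and Klopfenstein et al. [12] obtained spectral descriptions of the local ratio for polyhedral and composite problems, still under nondegeneracy assumptions. Luo and Tseng [13] proved linear convergence of coordinate descent for a class of degenerate problems, without an exact ratio. For quadratic problems, Gladin and Ibodova [8] and Park [15] recently gave sharp estimates of the contraction of the objective in one sweep. Such estimates bound the asymptotic ratio from above. Boche, Pohl and Poor [4] studied a different computability question for block Gauss-Seidel methods, the existence of effective stopping rules.

In Section 2 we show that the ratio of the O-D pair technique is the growth rate of a piecewise linear map (Theorem 1). Section 3 extends this to blocks. Section 4 contains the main result: for (1.1) with rational affine data, the ratios are exactly the upper semicomputable numbers in $[0,1)$ (Theorem 3). The limit formula of Theorem 1 therefore cannot be replaced by an eigenvalue computation, or by any algorithm. For the general problem (1.2), noncomputable ratios occur even with a positive definite Hessian (Theorem 4).

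## 2. O-D PAIR DECOMPOSITION

The update $U_i$ replaces $x_i$ by $x_i+z$, where $z$ solves

$$\operatorname*{Min}_{x_i+z\ge0}\ z\nabla_if(x)+\tfrac12z^2\nabla_{ii}f(x). \tag{2.1}$$

One sweep is $x^{k+1}=Ux^k$, with $U=U_n\circ\dots\circ U_1$.

Let $X^*$ be the solution set of (1.2), and let $\delta(x)=\operatorname{dist}(x,X^*)$. Fix $x^*\in X^*$ and put

$$\mu^*=\nabla f(x^*),\quad R=\nabla^2f(x^*),\quad q(h)=h^TRh,$$

$$\Lambda=\{i:x_i^*>0\}\ \subset\ J=\{i:\mu_i^*=0\},$$

$$K=\{h: h_i=0\ (i\notin J),\ h_i\ge0\ (i\in J\setminus\Lambda)\},\qquad N=\{h\in K:Rh=0\}.$$

Strict complementarity means $J=\Lambda$. We use the following assumptions.

$A_1$: $f$ is convex, and twice continuously differentiable near $x^*$.

$A_2$: $R_{ii}>0$ for $i\in J$.

$A_3$: $x^*+h\in X^*$ for all sufficiently small $h\in N$.

Assumption $A_3$ holds if $R_{JJ}$ is positive definite, and also if $f$ is quadratic. For the spatial price equilibrium problem,

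$$q(h)=\sum_iS_i'\Big(\sum_jh_{ij}\Big)^2+\sum_{i,j}c_{ij}'h_{ij}^2-\sum_jI_j'\Big(\sum_ih_{ij}\Big)^2, \tag{2.2}$$

and the assumptions read as follows.

i) $A_1$ holds if the data are continuously differentiable near the equilibrium.

ii) $A_2$ says that $S_i'+c_{ij}'-I_j'>0$ on the pairs that break even.

iii) $A_3$ holds if each function either has a nonzero derivative at the equilibrium or is constant near it. Indeed, by (2.2), a small $h\in N$ then changes no price or cost.

Call $\eta\in(0,1)$ *admissible* if there is a constant $C$ such that, for every feasible $x^0$ in some neighborhood of $x^*$, the iterates are well defined, converge to a point $x^\infty\in X^*$, and satisfy

$$\|x^k-x^\infty\|\le C\eta^k\delta(x^0)\qquad(k\ge0). \tag{2.3}$$

The *convergence ratio* at $x^*$ is the infimum of the admissible numbers.

**The model iteration.** Assume $A_1$ and $A_2$. For $h\in K$, let $T_ih$ minimize $q$ over the points of $K$ that differ from $h$ only in coordinate $i$. Put $T=T_n\circ\dots\circ T_1$. These maps are piecewise linear, Lipschitz and positively homogeneous, and they fix every point of $N$. The numbers

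$$\nu_k=\sup\{q(T^kh)^{1/2}:h\in K,\ q(h)\le1\}$$

satisfy $\nu_{k+l}\le\nu_k\nu_l\le1$. Hence we may define

$$r=\lim_k\nu_k^{1/k}=\inf_{k\ge1}\nu_k^{1/k}. \tag{2.4}$$

By Hoffman's theorem [10], the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. Applied to $N$, it gives

$$C^{-1}\operatorname{dist}(h,N)\le q(h)^{1/2}\le C\operatorname{dist}(h,N)\qquad(h\in K). \tag{2.5}$$

Here and below, $C$ denotes a constant that may change from line to line.

The usual error-bound argument (compare [13]) shows that $r<1$. Let $y=Th$, and let $\bar y$ be its nearest point in $N$. By $A_2$, $\|h-y\|^2\le C(q(h)-q(y))$. Optimality of the $i$th intermediate point $h^{(i)}$ gives $(Rh^{(i)})_i(y_i-\bar y_i)\le0$. Hence

$$q(y)=(Ry)^T(y-\bar y)\le C\|h-y\|\,\|y-\bar y\|.$$

With (2.5), this yields $q(y)\le C(q(h)-q(y))$, so $\nu_1<1$.

**Comparison with the model.** Let $\bar x\in X^*$ be near $x^*$. On the segment joining these points, $f$ is constant, so its positive semidefinite Hessian annihilates $\bar x-x^*$. Also $(\bar x-x^*)^T\mu^*=0$. Consequently

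$$\nabla f(\bar x)=\mu^*,\qquad \bar x-x^*\in N.$$

Now let $x=x^*+h$ be feasible, and take for $\bar x$ its nearest solution. As $h\to0$,

$$\nabla f(x)-\mu^*=Rh+o(\delta(x)),\qquad Rh=R(x-\bar x)=O(\delta(x)). \tag{2.6}$$

For $i\notin J$, the objective of (2.1) has a positive derivative at $z=-x_i$. So $U_i$ sets $x_i$ to zero, a move of size at most $\delta(x)$. For $i\in J$, assumption $A_2$ and (2.6) give a unique solution $z=O(\delta(x))$. Thus, near $x^*$,

$$\|U_ix-x\|\le C\delta(x),\qquad \|Ux-x\|\le C\delta(x),\qquad Ux\in x^*+K. \tag{2.7}$$

Suppose that $h\in K$ and $i\in J$. Let $z$ be the step of $U_i$ at $x$, and $z'$ the step of $T_i$ at $h$. The bounds indexed by $\Lambda$ are inactive, so both steps are minimizers over the same convex set. Adding their optimality inequalities gives

$$(z-z')^TR_{ii}(z-z')\le\big(\nabla_if(x)-(Rh)_i+(\nabla_{ii}f(x)-R_{ii})z\big)^T(z'-z).$$

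By (2.6), $z-z'=o(\delta(x))$. We compose these estimates, using (2.7) and the Lipschitz continuity of the $T_i$. For each fixed $k$ we obtain

$$U^k(x^*+h)=x^*+T^kh+o\big(\delta(x^*+h)\big)\qquad(h\in K,\ h\to0). \tag{2.8}$$

Bounding a convergence ratio by the growth rate of a directional derivative is an idea found in Akian, Gaubert and Nussbaum [1], for nonexpansive maps. The remainder in (2.8) is small relative to the distance to $X^*$, which lets us treat nonisolated solutions.

**Theorem 1.** *Assume $A_1$ and $A_2$. An admissible number exists if and only if $A_3$ holds. In that case the convergence ratio equals $r$.*

*Proof.* Let $\eta$ be admissible, so that $\delta(U^kx)\le C\eta^k\delta(x)$ near $x^*$. If $A_3$ fails, there are points $x=x^*+h\to x^*$ with $h\in N$ and $\delta(x)>0$. For these points, (2.8) gives $\delta(U^kx)/\delta(x)\to1$. Then $1\le C\eta^k$ for every $k$, which is impossible.

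Under $A_3$, we have $\delta(x^*+h)=\operatorname{dist}(h,N)$ for small $h$. Apply (2.8) to $sh$, with $h\in K$, and let $s\downarrow0$. For admissible $\eta$ this gives $\operatorname{dist}(T^kh,N)\le C\eta^k\operatorname{dist}(h,N)$. Hence $r\le\eta$ by (2.5).

Conversely, assume $A_3$ and let $r<\eta<1$. Choose $k$ such that $\operatorname{dist}(T^kh,N)\le\frac12\eta^k\operatorname{dist}(h,N)$ on $K$. By (2.8), $\delta(U^kx)\le\eta^k\delta(x)$ for all $x\in x^*+K$ in a small ball about $x^*$. Together with (2.7), this gives

$$\delta(x^l)+\|x^{l+1}-x^l\|\le C\eta^l\delta(x^0)$$

as long as the iterates stay in the ball. These bounds are summable. So if $x^0$ is close enough to $x^*$, the iterates never leave the ball, and (2.3) follows. ∎

Under strict complementarity, $K$ is a subspace and $T$ is the classical Gauss-Seidel matrix of $R_{\Lambda\Lambda}$. Then $r$ is the spectral radius of the map induced on $K/N$, and it is algebraic when $R$ is rational. The case $N=\{0\}$ recovers the linear convergence result of [6].

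## 3. BLOCK DECOMPOSITION

Partition the variables into $\tau$ blocks, and let the subscript $s$ refer to a block. The update $U_s$ adds to $x_s$ the solution of

$$\operatorname*{Min}_{x_s+z\ge0}\ \nabla_sf(x)^Tz+\tfrac12z^T\nabla_{ss}f(x)z. \tag{3.1}$$

Near a strictly complementary solution, this agrees after one sweep with the block procedure analysed in [6]. We replace $A_2$ by the following assumption.

$A_2'$: the diagonal blocks of $R_{JJ}$ are positive definite.

Define $T_s$, $T$ and $r$ by minimizing $q$ over $K$ one block at a time.

Only the derivation of (2.7) needs a change. For $x$ near $x^*$, fix $z_i=-x_i$ for the indices of the block outside $J$, and minimize (3.1) over the other components. By $A_2'$ and (2.6), the result is unique and is $O(\delta(x))$. At this point, the partial derivatives of the objective of (3.1) for $i\notin J$ are close to $\mu_i^*>0$. By convexity, the point is the unique solution of (3.1). The rest of Section 2 applies with blocks in place of coordinates.

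**Theorem 2.** *Assume $A_1$ and $A_2'$. The block procedure has an admissible number if and only if $A_3$ holds, and its convergence ratio is then $r$.*

For two blocks and positive definite $R_{JJ}$, the ratio has a closed form. It is a conic version of the classical squared cosine for alternating projections. Write $K=K_1\times K_2$ and $\|h_s\|_{(s)}^2=h_s^TR_{ss}h_s$. Then

$$r=\gamma^2,\qquad \gamma=\max\{-h_1^TR_{12}h_2:\ h_s\in K_s,\ \|h_s\|_{(s)}\le1\}. \tag{3.2}$$

Indeed, if $y=Th$, minimization over a cone gives $\|y_1\|_{(1)}^2=-y_1^TR_{12}h_2$. Hence $\|y_1\|_{(1)}\le\gamma\|h_2\|_{(2)}$, and likewise $\|y_2\|_{(2)}\le\gamma\|y_1\|_{(1)}$. So $r\le\gamma^2$. If $\gamma>0$ and $(h_1,h_2)$ attains the maximum, then for $y_1\in K_1$,

$$\|y_1\|_{(1)}^2+2y_1^TR_{12}h_2\ge\|y_1\|_{(1)}^2-2\gamma\|y_1\|_{(1)}\ge-\gamma^2,$$

with equality at $y_1=\gamma h_1$. The same argument for the second block gives $Th=(\gamma h_1,\gamma^2h_2)$, which proves (3.2).

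## 4. CONVERGENCE RATIOS

A real number is *upper semicomputable* if it is the infimum of a computable sequence of rationals. Some such numbers cannot be computed to arbitrary prescribed accuracy. An example is $1-\sum_{e\in H}4^{-e}$, where $H\subset\{1,2,\dots\}$ is the halting set.

**Theorem 3.** *Consider spatial price equilibrium problems whose functions $S_i,I_j,c_{ij}$ are affine, possibly constant, with rational coefficients, and allow any fixed order of the O-D pairs. The convergence ratios of the O-D pair technique at equilibria satisfying $A_2$ are exactly the upper semicomputable numbers in $[0,1)$.*

The examples for Theorem 3 have nonunique equilibrium flows. For the general problem (1.2), failure of strict complementarity alone is enough to produce noncomputable ratios.

**Theorem 4.** *There are an integer $n$ and a number $\theta_0>0$ with the following property. Every upper semicomputable $\theta\in[0,\theta_0]$ is the convergence ratio at $0$ for $f(x)=\frac12x^TRx$, with some rational positive definite $n\times n$ matrix $R$. This holds both for the one-variable procedure and for a procedure with three blocks. With two blocks, every rational positive definite $R$ gives an algebraic ratio.*

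By Tarski's theorem [17], a real number defined by a first-order formula in the ordered field of reals, with rational coefficients, is algebraic and can be computed from that formula. This applies to $\gamma$ in (3.2) and proves the last assertion of Theorem 4. It also applies to each $\nu_k$, so (2.4) shows that $r$ is upper semicomputable whenever $R$ is rational.

It remains to construct the examples. A single O-D pair, or $R=I$, gives $\theta=0$, so we assume $\theta>0$.

In this section, $|\cdot|$ is the $\ell_1$ norm or its operator norm, $\mathbf 1$ is a vector of ones, and $y_+$ is the componentwise positive part. For a continuous positively homogeneous self-map $\Phi$ of a closed cone in finite dimension, put

$$\operatorname{gr}(\Phi)=\lim_k\sup_{|z|\le1}|\Phi^kz|^{1/k}=\sup_z\limsup_k|\Phi^kz|^{1/k}. \tag{4.1}$$

To check the equality, let $\eta$ exceed the right side. Each unit vector $z$ has some $k\ge1$ with $|\Phi^kz|<\eta^k$. By compactness, finitely many values of $k$ suffice. Concatenating these stretches gives $|\Phi^kz|\le C\eta^k|z|$ for all $k$ and $z$.

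### 4.1 Piecewise linear maps with prescribed growth

**Lemma.** *There are integers $D,L\ge1$ such that, for every upper semicomputable $\beta\in[1,2]$, some rational $D\times D$ matrix $W$ with $|W|\le L$ gives*

$$\operatorname{gr}(F)=\beta,\qquad F(y)=(Wy)_+,\quad y\in\mathbb R_+^D.$$

The proof uses three known ideas.

- Stacks are encoded by real numbers, as in Siegelmann and Sontag [16].
- Arbitrary initial configurations are handled by recursive calls. This is due to Hooper [11] and was applied to stability in [3]. Our recursion resembles that of [5].
- A frequency is tested against computable upper bounds, as in Hochman and Meyerovitch [9].

*Proof.* **A machine.** For $e\ge1$, let $a_e$ be the infimum of $1$ and of the rationals in $[0,1]$ printed by the $e$th program. Then $\beta=2^{a_e}$ for some $e$.

The pairs $(e,\omega)$, where $\omega$ is a binary word with $0.\omega>a_e$, can be enumerated. Fix a nonhalting machine $\mathcal M$, with finitely many binary work stacks, that announces exactly these pairs. When it announces $(e,\omega)$, its first two stacks begin with $0^{2e-1}1$ and $\omega$. Each step pushes or pops at most one symbol per stack. A bottom marker # is read but never pushed or popped by $\mathcal M$.

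Add two stacks $A,B$, and define a procedure $Q(A,B)$:

1. Push # on $B$ and on each work stack. Put $\mathcal M$ in its initial state.
2. While the top of $A$ is $1$: call $Q(B,A)$; pop $A$; push $1$ on $B$; perform one step of $\mathcal M$.
3. While the top of $B$ is $1$: pop $B$; call $Q(B,A)$; push $1$ on $A$; pop each work stack whose top is not #.
4. Pop $B$ and each work stack, and return.

A further stack saves the return point and the state of $\mathcal M$ at each call. The roles of $A$ and $B$ are exchanged at every call and every return. All stacks are infinite words, so the resulting stack machine never halts.

The *size* of a call is the number of leading ones on its first argument. By induction, a call of finite size $k$ performs the first $k$ steps of $\mathcal M$ and returns with all stacks restored, since its inner calls have smaller sizes. A call of infinite size performs all the steps of $\mathcal M$.

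We claim that every run, from any configuration, starts calls of unbounded or infinite size. Suppose instead that the sizes are bounded. Then every call started during the run returns. The initially active procedure cannot stay in loop 2, because each pass adds a one to $B$. It cannot stay in loop 3, because $B$ would then consist of ones and give a call of infinite size. So it returns, and for the same reasons so does its caller, and so on.

Let $k_j$ be the number of leading ones on the first argument at the $j$th of these returns. In the caller's notation, that stack is $B$. Whether the caller resumes in loop 2 or in loop 3, it pushes at least $k_j+1$ ones on $A$ in loop 3. If $k_j\ge1$, it also starts a call of size at least $k_j-1$. Thus $k_{j+1}\ge k_j+1$ and the sizes are unbounded, a contradiction.

It follows that every run makes all the announcements of $\mathcal M$. A run that begins with a call of infinite size makes no others.

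**Affine encoding.** Encode a stack $\omega_1\omega_2\dots$ over the alphabet $\{0,\dots,b-1\}$ by $\sum_i2\omega_i(2b)^{-i}$. The top symbol $\sigma$ corresponds to the interval $[2\sigma/(2b),(2\sigma+1)/(2b)]$. These intervals are disjoint, and pushing or popping a given symbol is an affine map. Encode the control states by distinct rationals $c\in[0,1]$, with $c>1/2$ exactly at announcements.

Add registers $s_1,s_2$ for the first two work stacks. Pushing $\sigma$ replaces the register $s$ by $(s+[\sigma=1])/2$, and popping applies the inverse map. Also add a constant register $a$, a register $\varphi$, and a stack of bits. Every step pops one of these bits and adds $a$ minus that bit to $\varphi$.

A configuration is now a point $\xi$ of a unit cube. Each combination $j$ of a control state and top symbols determines a rational affine update $\Theta_j$ and a popped bit $b(j)$. Let $\Pi_j$ be the set of points of the cube that have this control value, have their stack codes in the corresponding intervals, and are mapped into the cube by $\Theta_j$. Discard the empty sets. The $\Pi_j$ are disjoint compact rational polytopes.

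Every infinite orbit in $\bigcup_j\Pi_j$ describes a run. Indeed, pops undo pushes exactly, and the other symbols exposed along the orbit can be taken as the initial stack contents. Moreover, when a word $\omega$ pushed during the run is on top of work stack $i\in\{1,2\}$, we have $0.\omega\le s_i\le0.\omega+2^{-\operatorname{length}(\omega)}$.

Fix $e$, and call a point *forbidden* if

$$c>\tfrac12,\qquad \tfrac12\,4^{-e}<s_1<4^{1-e},\qquad a>s_2. \tag{4.2}$$

At a genuine announcement of $(e',\omega)$, we have $s_1\in[4^{-e'},2\cdot4^{-e'}]$. So the middle condition holds exactly when $e'=e$. If $a>a_e$, some word $\omega$ satisfies

$$a_e<0.\omega<0.\omega+2^{-\operatorname{length}(\omega)}<a.$$

Therefore an infinite orbit with no forbidden point has $a\le a_e$.

Such an orbit exists with $a=a_e$. Begin with a call of infinite size, give $s_1,s_2$ the binary values of their stacks, and choose the bits so that $\varphi$ stays in $[0,1]$. Finally, along any infinite orbit, the sum of the first $k$ popped bits differs from $ka$ by at most $1$.

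**A homogeneous map.** Rewrite all affine expressions as linear expressions in $z=(w,w\xi)$, and extend them to all $z\ge0$. In particular, let $\hat\Theta_j(w,w\xi)=(w,w\Theta_j\xi)$.

Let $\zeta_j(z)$ be the sum of the violations of the inequalities defining $\Pi_j$, including those of the cube. It vanishes exactly on the cone over $\Pi_j$. Let $\chi(z)$ be the positive part of the smallest of the four slacks in (4.2). Put

$$\zeta=\chi+\min_j\zeta_j,\qquad \Psi(z)=\sum_jg^{b(j)}\big(\hat\Theta_jz-C_0\zeta_j(z)\mathbf 1\big)_+ ,$$

where the integer $g>1$ is chosen below. By disjointness and compactness, a large integer $C_0$ ensures that $\Psi=g^{b(j)}\hat\Theta_j$ on the cone over $\Pi_j$. Choose an integer $\Gamma\ge1$ with $|\Psi(z)|\le\Gamma|z|$. For $z\ge0$ and $u\ge0$, define

$$\Phi(z,u)=(z',u')=\Big((\Psi(z)-u\mathbf 1)_+,\ \min\{2\Gamma(u+\zeta(z)),\,\Gamma^2|z|\}\Big).$$

If $u\ge\Gamma|z|$, then $\Phi^2(z,u)=0$. If $z'\ne0$, then

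$$\frac{u'}{|z'|}\ge\min\Big\{\frac{2(u+\zeta(z))}{|z|},\,\Gamma\Big\}.$$

So an orbit that never reaches zero has $u=\zeta(z)=0$ at all times. These orbits are exactly the infinite affine orbits without forbidden points, with $w$ multiplied by $g^{b(j)}$ at each step. By (4.1), $\operatorname{gr}(\Phi)=g^{a_e}$.

The map $\Phi$ is built from rational linear maps, maxima and minima. Using $\max(s,t)=t+(s-t)_+$ and $t=t_+-(-t)_+$, write it as $F_\kappa\circ\dots\circ F_1$, with $F_i(y)=(W_iy)_+$. The number $\kappa$ and the sizes of the $W_i$ depend only on the form of the expression, and not on its constants. We may therefore take $g=2^\kappa$. The index $e$ enters only through $4^{-e}$, so the entries of the $W_i$ are bounded independently of $e$.

Let $W$ be the cyclic block matrix formed from $W_1,\dots,W_\kappa$. Then $F^\kappa$ acts on the blocks by the cyclic rotations of the composition defining $\Phi$. Hence $\operatorname{gr}(F)=\operatorname{gr}(\Phi)^{1/\kappa}=\beta$. ∎

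### 4.2 Spatial price equilibria: proof of Theorem 3

Fix an upper semicomputable $\theta\in(0,1)$. We first find a recurrence with growth rate $\theta$, and then build a market that executes it.

**A recurrence.** Let $W$ and $\beta$ be as in the Lemma. Let $p\ge2$, $\lambda\ge(2L)^4$ and $|G|\le(2L)^{-3}$. We show that the nonnegative solutions of

$$y_k=\Big(Gy_{k-1}+Wy_{k-p}-\lambda\sum_{s=p+1}^{2p-1}|y_{k-s}|\,\mathbf 1\Big)_+ \tag{4.3}$$

have growth rates $\limsup_k|y_k|^{1/k}$ with supremum $\beta^{1/p}$.

Suppose that $y_l=0$ for all $l\ne k-p$ with $k-2p<l<k$. Then $y_k=F(y_{k-p})$. At time $k+1$, the term $\lambda|y_{k-p}|\mathbf 1$ dominates $Gy_k$, so $y_{k+1}=0$. It follows that $y_{k+1}=\dots=y_{k+p-1}=0$. The pattern thus repeats with $k+p$ in place of $k$, and the solution is an orbit of $F$ separated by zeros. Every orbit of $F$ arises in this way.

Now consider an unbounded solution. Choose a late time $k$ at which $|y_k|$ is at least every earlier norm, and scale so that $|y_k|=1$. The inequality $|y_l|\le L|y_{l-p}|+(2L)^{-3}$, for $l\le k$, gives

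$$|y_{k-ip}|\ge(2L)^{-i}\qquad(i=1,2,3).$$

For $k-2p<l<k$ with $l\ne k-p$, the sum in the equation for $y_l$ contains $|y_{k-2p}|$ or $|y_{k-3p}|$. At least $2L$ is therefore subtracted from every component, and $y_l=0$. So the solution has entered the pattern above. Bounded solutions have growth rate at most $1\le\beta^{1/p}$, and the assertion follows.

Let $E=\mathbf 1\mathbf 1^T$. For rational $\alpha,\rho\in(0,1)$, define

$$P_s=\lambda\sum_{l=s+1}^{2p-1}\rho^lE\quad(p\le s\le2p-2),\qquad P_s=P_p-\rho^pW\quad(1\le s<p).$$

The substitution $v_k=\rho^ky_k$ transforms

$$v_k=\Big(\alpha v_{k-1}+\sum_{s=1}^{2p-2}P_s(v_{k-s}-v_{k-s-1})\Big)_+ \tag{4.4}$$

into (4.3), with $G=(\alpha I+P_1)/\rho$. If $\lambda\rho>L$, every entry of every $P_s$ is positive.

**Three operations on prices.** Let $\sigma_i=S_i'$ and $\sigma_j=-I_j'$ be the slopes of the nodes. A deviation $h\in K$ changes the prices by

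$$\pi_i=\sigma_i\sum_jh_{ij},\qquad \pi_j=-\sigma_j\sum_ih_{ij}.$$

We call these deviations simply prices. Since $(Rh)_{ij}=\pi_i-\pi_j+c_{ij}'h_{ij}$, the updates in $T$ provide the following operations.

- *Averaging.* A pair in $\Lambda$ with constant cost replaces both of its prices by $(\sigma_j\pi_i+\sigma_i\pi_j)/(\sigma_i+\sigma_j)$.
- *Resetting.* Averaging a node with a new node of slope zero, on the opposite side, sets its price to zero.
- *Rectifying.* Take a pair in $J\setminus\Lambda$ with $\sigma_i=\sigma_j=1$ and $c'_{ij}=2/\alpha-2$. If $\pi_i=0$, the update replaces its flow $v$ by $v'=(\alpha v+\alpha\pi_j/2)_+$ and leaves $\pi_i=v'-v$.

We use $D$ disjoint rectifying pairs, whose flows form the vector $v$. To obtain (4.4), we must carry the differences $v'-v$ to the demand nodes of these pairs, with delays and with little loss.

**Transfer with little loss.** We borrow the principle of the countercurrent heat exchanger. A *bank* consists of $2M$ nodes of equal slope, indexed by the vertices of a hypercube. Even vertices are supply nodes and odd vertices are demand nodes. Averaging along the edges, one direction at a time, *equalizes* the bank: every price becomes the mean.

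Suppose that one bank has all its prices equal to $u$, and that a second bank has been reset. Match each half of the first bank with the half of the second bank on the opposite side. Within each match, average all $M^2$ pairs $(i,j)$ in lexicographic order, where $i$ numbers the sending nodes and $j$ the receiving nodes. Then equalize the second bank. Its prices are now $g_Mu$, for a rational $g_M\in(0,1)$. We call this a *transfer*.

We have $g_M\to1$ as $M\to\infty$. To see this, follow a unit placed at sending node $i$. It is distributed as a fair random walk that starts at $(i,1)$ and increases one of its two indices at each step. It ends in the receiving bank if it makes $M-i+1$ steps in the first index before making $M$ steps in the second. For each $\epsilon>0$, the law of large numbers shows that this probability tends to $1$, uniformly for $i\ge\epsilon M$. The number $g_M$ is the mean of these probabilities.

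**The market.** For each entry $(P_s)_{l'l}$, build a *line* of $s$ banks from rectifying pair $l$ to rectifying pair $l'$. There are $n_0=D^2(2p-2)$ lines. Give every bank node slope $n_0$. Order the pairs so that a sweep performs these operations.

1. Reset the demand node of each rectifying pair. Then average it successively with one supply node in the last bank of each incoming line.
2. In each line, for $i=s-1,\dots,1$, reset bank $i+1$ and transfer bank $i$ into it.
3. Reset the supply node of each rectifying pair, and update that pair.
4. For each line, reset its first bank. Average one demand node of this bank with the supply node of the pair where the line starts. Average the same demand node with a private auxiliary supply node that has just been reset. Then equalize the bank.

Every operation joins a supply node to a demand node, and no O-D pair is used twice.

Put $t_{ij}^*=1$ on the averaging and resetting pairs, and $t_{ij}^*=0$ elsewhere. With a large integer $C$, take

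$$S_i(d)=C+\sigma_i(d-d_i^*),\qquad I_j(b)=C+1-\sigma_j(b-b_j^*).$$

Let the cost be $1$ on averaging and resetting pairs, $1+(2/\alpha-2)t$ on rectifying pairs, and $2+t$ on all other pairs. These other pairs lie outside $J$, so their place in the order is irrelevant. Then $t^*$ is an equilibrium with the required sets $\Lambda$ and $J$, and $A_1$–$A_3$ hold.

Let $v_k$ be the vector of rectified flows after sweep $k$. After $2p$ sweeps, the initial contents of the lines have been erased. From then on, in step 1 of sweep $k$, the line of $(P_s)_{l'l}$ contributes a fixed rational multiple of $(v_{k-s}-v_{k-s-1})_l$ to the demand price of pair $l'$.

We bound this multiple, at first omitting the auxiliary node. Since $(1+1/n_0)^{-n_0}>1/3$, loading the line gives a factor at least $1/3$. The first equalization gives $1/(2M)$, and the transfers give $g_M^{s-1}$. Collection in step 1 gives at least $1/(3n_0)$. The auxiliary node multiplies the product by any desired rational in $(0,1)$, according to its slope. We can therefore make the multiple exactly $2(P_s)_{l'l}/\alpha$, provided that

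$$0<\frac2\alpha(P_s)_{l'l}<\frac{g_M^{\,s}}{18Mn_0}. \tag{4.5}$$

With these choices, $v_k$ eventually satisfies (4.4), and all prices are fixed linear functions of its last $2p$ values.

Conversely, every node of positive slope belongs to a resetting pair, whose deviation is unrestricted in $K$. The initial prices of these nodes can thus be prescribed freely. Loading the banks with the appropriate past differences realizes every solution of (4.4).

By (2.2), $q^{1/2}$ is a norm of the vector formed by these prices and $v$. The map $T$ induces a continuous homogeneous map on this vector. By (4.1), and under the conditions imposed on (4.3),

$$r=\rho\beta^{1/p}. \tag{4.6}$$

**Choice of the constants.** Choose an integer $\lambda\ge(2L)^4$ with $\lambda\theta/2>L$. Choose a rational $\alpha>0$ with $2\alpha/\theta<(2L)^{-3}$, and choose $M$ with $g_M>\theta$.

For all $\rho\in[\theta/2,\theta]$ and all $W$ with $|W|\le L$, the entries of $P_s$ are positive and at most $C\theta^{\max(p,s)}$, with $C$ independent of $p$. Also

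$$\theta^{\max(p,s)}g_M^{-s}\le(\theta/g_M)^p,$$

while $n_0$ grows linearly in $p$. So for large $p$, both (4.5) and $|G|\le(2L)^{-3}$ hold, uniformly in $\rho$ and $W$. This step uses the fact that $D$ and $L$ do not depend on $\beta$.

Fix such a $p$, and take a rational $\rho\in[2^{-1/p}\theta,\theta]$. The number $\beta=(\theta/\rho)^p$ is upper semicomputable and lies in $[1,2]$. Take $W$ from the Lemma. Then (4.6) and Theorem 1 show that the convergence ratio is $\theta$. ∎

### 4.3 Positive definite problems: proof of Theorem 4

Here the obstacle is the symmetry of $R$: every coupling also acts in the reverse direction. We suppress the reverse effects with a clock. Clocks are used for a similar purpose in symmetric threshold networks [14].

Let $W$ and $\beta$ be as in the Lemma. Put $\kappa=(2L)^{-6}$, $\gamma=\kappa/2$ and $\lambda=8L/\kappa$. For a small rational $\varepsilon>0$, define

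$$B=\begin{bmatrix}\varepsilon^6W&\varepsilon^5\mathbf 1&-\lambda\varepsilon^5\mathbf 1&0\\0&0&0&-\gamma\varepsilon^8\\0&\varepsilon^5&0&0\\\varepsilon^6\mathbf 1^T&0&0&0\end{bmatrix},\qquad R=\begin{bmatrix}I&-B&-B^T\\-B^T&I&-B\\-B&-B^T&I\end{bmatrix}.$$

All the smallness conditions below hold for $\varepsilon\le\varepsilon_0$, where $\varepsilon_0$ depends only on $D$ and $L$. In particular, $R$ is positive definite, of order $n=3(D+3)$. Its diagonal blocks are identities, so the one-variable and three-block procedures coincide.

The successive block updates satisfy $X_k=(BX_{k-2}+B^TX_{k-1})_+$. Write $X_k=\varepsilon^{3k}(v_k,\varepsilon^2u_k,\varepsilon z_k,w_k)$ and $V_k=|v_k|$. Then

$$\begin{aligned}
v_k&=\big(Wv_{k-2}+\varepsilon^3W^Tv_{k-1}+(\varepsilon u_{k-2}+\varepsilon^3w_{k-1}-\lambda z_{k-2})\mathbf 1\big)_+,\\
u_k&=(V_{k-1}-\gamma w_{k-2}+\varepsilon z_{k-1})_+,\\
z_k&=(u_{k-2}-\lambda\varepsilon V_{k-1})_+,\\
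w_k&=(V_{k-2}-\gamma\varepsilon^7u_{k-1})_+.
\end{aligned} \tag{4.7}$$

Call an odd time $k$ *clean* if $v_k=0$ and $w_k=0$. Call an even time $k$ clean if $u_k=z_k=0$.

Suppose that $k$ is even and that the times $k-1,\dots,k+3$ are clean. Then (4.7) gives

$$v_{k+2}=F(v_k),\quad v_{k+4}=F(v_{k+2}),\quad u_{k+1}=V_k,\quad u_{k+3}=V_{k+2},$$

$$w_{k+4}\le V_{k+2},\qquad w_{k+2},\,z_{k+3}\in[V_k/2,V_k].$$

In the equations for $u_{k+4}$ and $v_{k+5}$, the positive terms are $O(\varepsilon)V_k$. The subtracted terms are at least $\gamma V_k/2$ and $\lambda V_k/2$, respectively. Also $z_{k+4}\le u_{k+2}=0$ and $w_{k+5}\le V_{k+3}=0$. Hence $k+4$ and $k+5$ are clean. By induction, all later times are clean and the even terms of $v$ follow $F$.

Every orbit of $F$ occurs in this way. Given $v_0$, take $w_0=u_{-1}=z_{-1}=V_0$, and set the other components at times $-1$ and $0$ to zero. Then $u_1=V_0$ and $z_1=(1-\lambda\varepsilon)V_0$. The same comparisons show that the times $-1,\dots,3$ are clean.

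If $V_k$ is bounded, so is the whole solution of (4.7). Otherwise, choose a late time at which $V_k$ exceeds all its earlier values and all initial components. Relabel this time as $0$, and scale so that $V_0=1$. For $k\le0$ we then have $V_k,w_k\le1$ and $u_k,z_k\le2$. Since $V_k\le LV_{k-2}+O(\varepsilon)$, we obtain successively, for times $k\le0$:

- $V_k\ge\kappa$ for even $k\ge-12$;
- $u_k\ge\kappa/2$ for odd $k\ge-11$, and $w_k\ge\kappa/2$ for even $k\ge-10$;
- $z_k\ge\kappa/4$ for odd $k\ge-9$;
- $v_k=0$ for odd $k\ge-7$, because $\lambda\kappa/4=2L$;
- $u_k=0$ for even $k\ge-6$, $w_k=0$ for odd $k\ge-5$, and $z_k=0$ for even $k\ge-4$.

Thus the times $-5,\dots,-1$ are clean, and the solution follows $F$ from then on. The supremum of the growth rates of (4.7) is therefore $\beta^{1/2}$. A sweep has three steps, so (4.1) gives

$$r=\varepsilon^9\beta^{3/2}.$$

Put $\theta_0=\varepsilon_0^9$. Given an upper semicomputable $\theta\in(0,\theta_0]$, choose a rational $\varepsilon$ with $\varepsilon^9\le\theta\le2\varepsilon^9$, and take $\beta=(\theta/\varepsilon^9)^{2/3}$. Then $r=\theta$, and Theorems 1 and 2 complete the proof. ∎

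In both constructions, (4.1) shows that the ratio is also the supremum of $\limsup_k\|x^k-x^\infty\|^{1/k}$ over the individual sequences that start near $x^*$. The noncomputability thus does not come from the uniformity required in (2.3).

The matrices of Theorem 4 are not of the network form (2.2). We have not settled whether a noncomputable ratio can occur for a rational affine spatial price equilibrium problem with a unique equilibrium flow.
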